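\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\def\eps{\varepsilon}
\def\bs{\bar\sigma}
\def\C{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}

\title{Complex resonances and nowhere analyticity of entropy rate for
quantum hidden Markov processes with erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We show that the von Neumann entropy rate of a strictly positive quantum
hidden Markov source, observed through a memoryless erasure channel, is
nowhere analytic as a function of the source and the erasure probability.
For every erasure probability outside a set of logarithmic capacity zero,
it is nowhere analytic as a function of the source alone. This holds for
classical or quantum memory of any size at least two, and for outputs of
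any dimension at least two.
\end{abstract}

The entropy rate of a hidden Markov process with strictly positive
transition probabilities is an analytic function of those
probabilities~\cite{HM}. Han, Marcus and Peres~\cite{HMP} used a complex
Hilbert metric to estimate the domain of analyticity, so that one knows
where a Taylor series can be used to compute the entropy rate. We ask what
becomes of this domain when the process emits quantum states.

We answer the question for processes observed through an erasure channel:
the domain is empty. More precisely, fix the size of the memory and the
dimension of the output, both at least two. For all erasure probabilities
outside a set of capacity zero, there is no open set of strictly positive
sources on which the entropy rate is given by a power series
(Theorem~\ref{main}). The smallest case is a binary Markov chain that emits
qubits. We do not determine the exceptional set; in particular, we leave
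open whether the same holds without erasures.

In Section~\ref{resonances}, we study the entropies of finitely many
outputs for complex values of the parameters. The argument of~\cite{HMP}
keeps each conditional probability close to the positive axis, and it does
not matter there that the probability of a long word winds around the
origin. For matrices it does matter. If two eigenvalues $a,b$ collide while
their logarithms differ by $2\pi i$, and a loop around the collision
exchanges them, then $-a\log a-b\log b$ changes by $\pm2\pi i(a-b)$. We
construct such collisions arbitrarily close to every source. The main
difficulty is that the entropy rate involves infinitely many matrices, most
with unknown spectra, whose singularities might cancel. We exclude this by
continuing the total change to a distant complex point, where all the
matrices are diagonal and all nonzero contributions are equal. Earlier work
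is discussed in Remark~\ref{earlier}.

In Section~\ref{background}, we deduce the result on entropy rate, and in
Section~\ref{example}, we apply it to a quantum version of the binary
example of~\cite{HMP}.

\section{Complex Resonances}\label{resonances}

We first recall the two kinds of sources. Fix $B,d\ge2$. A \emph{state} is
a positive semidefinite matrix of trace one, and its entropy is
$S(\rho)=-\tr\rho\log\rho$.

A \emph{source with classical memory} consists of a $B\times B$ stochastic
matrix $\Delta$ and $d\times d$ states $\sigma_1,\dots,\sigma_B$. It is
\emph{strictly positive} if the entries of $\Delta$ are positive and the
$\sigma_x$ are positive definite. If $\pi$ is the stationary vector, the
state of $n$ consecutive outputs is
$$
\sum_{x_1,\dots,x_n}\pi_{x_1}\Delta(x_1,x_2)\cdots\Delta(x_{n-1},x_n)\,
\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_n}.
$$
Diagonal $\sigma_x$ give an ordinary hidden Markov process.

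A \emph{source with quantum memory} is a completely positive, trace
preserving map $\mathcal E:M_B(\C)\to M_d(\C)\otimes M_B(\C)$. It is
\emph{strictly positive} if its Choi matrix is positive definite. The
outputs are produced by applying $\mathcal E$ repeatedly to the memory,
starting from its stationary state; they form a finitely correlated
state~\cite{FNW}. For either kind of memory, the strictly positive sources
form an open subset $\mathcal S$ of a real affine space.

A \emph{pattern} with $j$ sites is a list of gaps
$L=(L_1,\dots,L_{j-1})$, with $L_i\in\{1,2,\dots,\infty\}$. It is
\emph{finite} if $|L|=\sum L_i<\infty$. Let $\rho_L$ be the joint state of
$j$ outputs at successive distances $L_i$; an infinite gap means a tensor
product. The patterns with at most $k$ sites form a countable compact
space. By a \emph{neighborhood} of $L$ we mean the compact open set obtained
by keeping its finite gaps and letting the infinite ones range over
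$\{n,n+1,\dots,\infty\}$, for some $n\ge2$.

For a finite pattern with outputs $A_1,\dots,A_j$, $j\ge2$, let
\begin{equation}\label{cmi}
I_L=S(A_1^{j-1})+S(A_2^j)-S(A_2^{j-1})-S(A_1^j).
\end{equation}
This is the conditional mutual information $I(A_1:A_j\mid A_2^{j-1})$. The
next lemma and its proof are essentially Proposition~III.2 of Chen, Kato
and Brand\~ao~\cite{CKB}.

\begin{lem}\label{decay}
On each compact subset of $\mathcal S$, we have
$0\le I_L\le2\kappa^{|L|}\log d$ for some $\kappa<1$ and all finite $L$.
\end{lem}

\begin{proof}
One step of the source can be written as
$(1-\kappa)\mathcal F+\kappa\mathcal E'$, where $\mathcal E'$ is a channel
and $\mathcal F$ is a channel with constant output. Let $C$ consist of the
outputs retained so far, other than $A_1$. Suppose that the next step turns
the memory $G$ into an output $A$ and a memory $G'$. Concavity of
conditional entropy and data processing give
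$$
S(A_1\mid CAG')\ge(1-\kappa)S(A_1\mid C)+\kappa S(A_1\mid CG),
$$
that is, $I(A_1:AG'\mid C)\le\kappa I(A_1:G\mid C)$. By strong
subadditivity, the left side does not increase if we discard $A$, discard
$G'$, or move $A$ into $C$. Now iterate, starting from
$I(A_1:G)\le2\log d$.
\end{proof}

\subsection*{Complex parameters}

Both kinds of source are described by a matrix whose entries are
$d\times d$ matrices:
$$
M=\begin{bmatrix}\bs&\alpha\\ \beta&K\bs+N\end{bmatrix}.
$$
Here $\bs$ is a single entry of trace one, $K$ is a scalar matrix, and the
entries of $\alpha,\beta,N$ have trace zero.

For quantum memory, take a Hermitian basis $(e_r)$ of $M_B(\C)$ in which
$e_0$ is the stationary state and the other elements are traceless, and
write $\mathcal E(e_r)=\sum_sM_{rs}\otimes e_s$. In this section we keep
$e_0$ fixed, and let $\Theta$ be the affine space of all complex $M$ of the
form above.

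For classical memory, put $K=\Delta-{\bf1}\pi$, $\bs=\sum\pi_x\sigma_x$ and
$V_x=\sigma_x-\bs$. Write the matrix $(\Delta(x,y)\sigma_y)$ in the
splitting of $\C^B$ into constants and functions $\phi$ of $\pi$-mean zero.
Then $\alpha\phi=\pi(V\phi)$, $\beta=KV$ and $N\phi=K(V\phi)$. Let $\Theta$
be the set of complex $(\pi,K,\bs,V)$ with all $\pi_x\ne0$ and
$$
\pi{\bf1}=\tr\bs=1,\quad K{\bf1}=0,\quad \pi K=0,\quad \tr V_x=0,\quad
\textstyle\sum\pi_xV_x=0.
$$
In both cases, $\Theta$ is a smooth irreducible variety, and the strictly
positive sources in it form an open subset of its real form.

We add a parameter $\eps$, and set
$$
M_\eps=\begin{bmatrix}\bs&\alpha\\ \beta&\eps^2K\bs+\eps N\end{bmatrix},
\qquad T=1\oplus\eps^2K,\qquad T^\infty=1\oplus0,
$$
\begin{equation}\label{rho}
\rho_L=\bigl(M_\eps T^{L_1-1}M_\eps\cdots T^{L_{j-1}-1}M_\eps\bigr)_{00},
\end{equation}
where entries are multiplied by the tensor product. For $\eps=1$ this is
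the state defined earlier. For $\eps\ne0$, the matrices (\ref{rho}) are
those of another point $\theta_\eps\in\Theta$; for classical memory, it is
obtained by replacing $(K,V)$ with $(\eps^2K,V/\eps)$. The matrices
$$
\bs\qquad\mbox{and}\qquad\rho_{(1)}=\bs\otimes\bs+\alpha\beta
$$
of one site and of two adjacent sites do not depend on $\eps$. At $\eps=0$,
every gap larger than $1$ acts as an infinite gap.

All explicit computations will be made in the following subfamily. Let
$t\in\C$, $\gamma\in\mathbb R$, and let $V$ be traceless. For classical
memory, choose a positive $\pi$ and a two-valued function $\xi$ with mean
$0$, variance $1$ and third moment $\gamma$, continuously in $\gamma$. Put
$K(x,y)=t\xi_x\xi_y\pi_y$ and $V_x=\xi_xV$. For quantum memory, let the
first entries of $\alpha,\beta,K,N$ be $V,tV,t,t\gamma V$, and the others
zero. In both cases, with $u_i=t(\eps^2t)^{L_i-1}$ (and $u_i=0$ for an
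infinite gap),
\begin{equation}\label{binary}
\rho_L=\sum_{J\subset\{1,\dots,j-1\}}\Bigl(\prod_{i\in J}u_i\Bigr)
\tau_1\otimes\cdots\otimes\tau_j,
\end{equation}
where $\tau_i$ is $\bs$, $V$ or $W=\eps^2\bs+\eps\gamma V$ according as
none, one or two of the gaps next to site $i$ belong to $J$. We call the
point \emph{binary} if, in terms of matrix units,
$$
\bs={\rm diag}(\lambda_1,\dots,\lambda_d),\qquad
V=E_{11}-E_{22}+h(E_{12}+E_{21}),
$$
and \emph{diagonal} if in addition $h=0$.

Consider the tuples $(\theta,\lambda_1,\lambda_2,\mu_1,\mu_2)$, where
$\theta\in\Theta$, $\lambda_1\ne\lambda_2$ are simple nonzero eigenvalues
of $\bs$, and $\mu_1\ne\mu_2$ are simple nonzero eigenvalues of
$\rho_{(1)}$. They form a smooth variety whose projection to $\Theta$ is
locally biholomorphic. Its diagonal points with $\mu_i=\lambda_i^2+t$ form
a connected set. Let $X$ be the component containing them, and put
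$$
f=\lambda_1/\lambda_2,\qquad g=\mu_1/\mu_2.
$$
Let $\Omega\subset X\times\C$ be the connected open set where $\eps^2K$ has
spectral radius less than one. On $\Omega$, the holomorphic functions
$\rho_L$ depend continuously on $L$, uniformly on compact sets. A
\emph{real point} of $\Omega$ is one at which $\eps>0$ and both $\theta$ and
$\theta_\eps$ are strictly positive sources.

\subsection*{Continuation of entropy series}

We use two standard facts.
\begin{itemize}
\item[(A)] Let $F_\nu$ be uniformly bounded holomorphic functions on a
connected complex manifold, and let $n_\nu\ge0$. Suppose that
$F_\nu=O(\kappa^{n_\nu})$, with $\kappa<1$, on a nonempty open subset of a
real form, or, in one variable, on a compact set of positive capacity. Then
on each compact set, $F_\nu=O(\kappa_1^{n_\nu})$ for some $\kappa_1<1$.
This is the two-constants theorem~\cite{Ransford}, applied to one variable
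at a time.
\item[(B)] In a connected complex manifold, the complement of countably many
proper analytic subsets is dense and path connected, and every path can be
approximated by paths in it. (In a coordinate ball, the complex line
through two points of the complement meets the subsets in a countable set.)
\end{itemize}

An \emph{entropy series of order $k$} is a sum $\sum c_LI_L$ over the finite
patterns with between $2$ and $k$ sites, where the constants $c_L$ grow at
most polynomially in $|L|$, and $c_L=1$ whenever $L$ has $k$ sites. By
Lemma~\ref{decay}, it converges at real points.

Let $Z_L$ be the proper analytic subset of $\Omega$ where $\rho_L$ is
singular or has fewer than the maximal number of distinct eigenvalues. Let
$Z$ be the union of the $Z_L$ over all patterns with at most $k$ sites.
Along a path in $\Omega\setminus Z$ that starts at a real point, the
eigenvalues of each $\rho_L$ and their logarithms continue analytically,
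and hence so does $S(\rho_L)$.

\begin{lem}\label{termwise}
Let $\Gamma$ be a path in $\Omega$ that starts at a real point.
\begin{itemize}
\item[(a)] If $\Gamma$ avoids $Z$, then an entropy series of order $k$
continues analytically along $\Gamma$, term by term.
\item[(b)] Suppose that $\Gamma$ avoids $Z$ except at its endpoint $z$, that
$\eps=0$ at $z$, and that all $\rho_L(z)$ with at most $k$ sites are
invertible. Suppose also that the last part of $\Gamma$ lies in a
holomorphic disc parameterized by $\eps$. Then the continued series has a
limit at $z$, which can be taken term by term.
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix a pattern $L^*$. At each point of $\Gamma$, surround the distinct
eigenvalues of $\rho_{L^*}$ by small disjoint discs $D$ that avoid $0$. Give
each disc the branch of the logarithm obtained by continuation. For all $L$
in a neighborhood of $L^*$, the formula
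\begin{equation}\label{contour}
S(\rho_L)=-\sum_D\frac1{2\pi i}\oint_{\partial D}\zeta\log\zeta\,
\tr(\zeta-\rho_L)^{-1}\,d\zeta
\end{equation}
gives the continuation on a fixed chain of balls covering $\Gamma$, with a
uniform bound. Finitely many such neighborhoods cover all patterns, so one
chain and one bound serve for every $I_L$. By Lemma~\ref{decay} and (A), the
$I_L$ are exponentially small in $|L|$ on slightly smaller balls. The series
therefore converges uniformly there.

(b) Again fix $L^*$. By Puiseux's theorem, there is an $r$ such that, on the
given disc, the distinct eigenvalues of $\rho_{L^*}$ are at least $|\eps|^r$
apart for small $\eps\ne0$. If $L$ is obtained by replacing infinite gaps of
$L^*$ with gaps larger than $n$, then $\rho_L-\rho_{L^*}=O(|\eps|^n)$,
uniformly in $L$. Eigenvalues are H\"older continuous functions of the
matrix. So if $n$ is large, (\ref{contour}) is valid on a whole punctured
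neighborhood of $\eps=0$, with discs of radius $|\eps|^r/3$.

The eigenvalues stay close to nonzero limits, so their logarithms are
bounded. Hence $S(\rho_L)$ is a bounded single-valued function of
$\eps^{1/q}$, where $q=(d^k)!$, and is holomorphic in this variable at $0$.
By compactness, all the $I_L$ are holomorphic and uniformly bounded on one
disc in the variable $\eps^{1/q}$. By (a), they are exponentially small in
$|L|$ on an open subset of this disc. By (A), the series converges uniformly
near its center.
\end{proof}

\subsection*{The resonance}

Next we find a connected hypersurface that passes close to a given source
and also contains diagonal points.

\begin{lem}\label{surface}
Let $U\subset\Theta$ be a neighborhood of a strictly positive source. There
is a coordinate ball $U'\subset\Omega$, centered at a real point and mapped
into $U$ by $\theta_\eps$, with the following property. For every large
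prime $m$, there are an integer $l\ge1$ prime to $m$, with $|m-2l|\ge3$, and
a cofinite subset $C$ of the curve $\{f^m=g^l\}\subset(\C^*)^2$, such that
$$
R=\{z\in\Omega:\ (f,g)\mbox{ is a submersion at }z,\ (f,g)(z)\in C\}
$$
is a connected smooth hypersurface containing a point of $U'$ where
\begin{equation}\label{resonance}
m\log f-l\log g=2\pi i.
\end{equation}
Here the logarithms are the branches on $U'$ that are real at its center.
\end{lem}

\begin{proof}
Let $X'$ be the Zariski open subset of $X$ where $(f,g)$ is a submersion. On
diagonal points with $\gamma,\lambda_3,\dots,\lambda_d$ fixed and generic,
$f$ determines $\lambda_1,\lambda_2$ rationally, and
$t=(\lambda_1^2-g\lambda_2^2)/(g-1)$. Thus $(f,g):X'\to(\C^*)^2$ has a
rational section. Since $X'$ is irreducible, the generic fiber is connected
and has a rational point. Such a fiber is geometrically connected, and it
follows that the fibers over some nonempty Zariski open set $G$ are nonempty
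and connected \cite[Tags 04KV, 055G]{Stacks}.

Exchanging $\mu_1$ and $\mu_2$ preserves $X$. To see this, start from a
diagonal point with $t=0$ and deform $V$ to $E_{12}+E_{21}$. Then
$\rho_{(1)}$ has the block
$\left[\begin{smallmatrix}\lambda_1^2&t\\t&\lambda_2^2
\end{smallmatrix}\right]$, whose eigenvalues are exchanged by a loop in $t$.

Every nonempty Zariski open subset of $X$ projects onto a Zariski open
subset of $\Theta$. So over some strictly positive source in $U$, there is a
point of $X'$ with $f,g\ne1$ and $(f,g^{\pm1})\in G$. There $f,g>0$, and
after an exchange we may assume that $f_0=\log f$ and $g_0=\log g$ have the
same sign. Let $U'$ be a small ball centered at this point, with $\eps=1$.
Its image under $(\log f,\log g)$ contains a neighborhood of $(f_0,g_0)$.

Choose $l=mf_0/g_0+O(1)$ satisfying the arithmetic conditions. Then
(\ref{resonance}) has a solution with $\log g=g_0$ and
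$\log f=f_0+O(1/m)$. Let $C$ be the intersection of $G$ with the irreducible
curve $f^m=g^l$. A submersion with nonempty connected fibers over a
connected base has a connected total space, so the preimage of $C$ in $X'$
is connected. Finally, $R$ retracts onto this preimage as $\eps\to0$.
\end{proof}

Fix such $m,l,R$, with $m$ sufficiently large, and put
$$
k=m+2l,\qquad a=\lambda_1^m\mu_2^l,\qquad b=\lambda_2^m\mu_1^l.
$$
Then $a-b$ vanishes to first order on $R$. From now on, patterns have at
most $k$ sites.

A \emph{dimer pattern} has $k$ sites and exactly $l$ gaps equal to $1$, no
two of them consecutive. It consists of $m$ single sites, or
\emph{monomers}, and $l$ adjacent pairs, or \emph{dimers}. It is \emph{free}
if its other gaps are infinite. For a free dimer pattern, $a$ and $b$ are
eigenvalues of $\rho_L$ throughout $\Omega$.

\begin{lem}\label{diagonal}
There is a diagonal point $z_*\in R$ with $\eps=0$ such that:
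\begin{itemize}
\item[(a)] Every $\rho_L(z_*)$ is invertible.
\item[(b)] If two diagonal entries of $\rho_L$ agree at $z_*$, then they
agree at all diagonal points with $\eps=0$, with one exception: for a dimer
pattern, exactly two entries take the value $a(z_*)$, and these are $a$ and
$b$.
\item[(c)] For a dimer pattern that is not free, the two eigenvalues near
$a(z_*)$ are not identically equal on $R$ near $z_*$.
\end{itemize}
\end{lem}

\begin{proof}
Give the $\lambda_i$ weight $1$ and $t$ weight $2$. On diagonal points,
$a-b$ is the homogeneous polynomial
$$
Q=\lambda_1^m(\lambda_2^2+t)^l-\lambda_2^m(\lambda_1^2+t)^l
$$
of weight $k$. Set $\lambda_2=1$ and regard $Q$ as a polynomial in $t$ over
$\C(f)$. It is irreducible, since the M\"obius substitution
$g=(f^2+t)/(1+t)$ turns it into $f^m-g^l$. Its coefficients are nonzero
constant multiples of $f^m-f^{2r}$, $0\le r\le l$, whose greatest common
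divisor is $f-1$ because $m$ is odd. Also $\lambda_2$ does not divide $Q$.
Hence $Q_0=Q/(\lambda_1-\lambda_2)$ is irreducible, of weight $k-1$.

Choose $z_*$ on $\{Q_0=0,\ \sum\lambda_i=1\}$, with $\gamma=0$, so that every
homogeneous polynomial with rational coefficients that vanishes at $z_*$ is
divisible by $Q_0$. This excludes only countably many proper subvarieties,
and we may also require that $z_*\in R$.

At diagonal points with $\eps=0$, we have $W=0$. By (\ref{binary}), the
entry of $\rho_L$ indexed by a word $w\in\{1,\dots,d\}^j$ is
$$
P_w=\sum_J\ \prod_{i\in J}t\,V_{w_iw_i}V_{w_{i+1}w_{i+1}}
\prod_{i\ {\rm uncovered}}\lambda_{w_i},
$$
where $J$ runs over the sets of gaps of length $1$ that share no site. This
is homogeneous of weight $j\le k$ and is a monomial at $t=0$. On the other
hand, with $n=|m-2l|\ge3$,
$$
Q_0|_{t=0}=\pm(\lambda_1\lambda_2)^{\min(m,2l)}
(\lambda_1^{n-1}+\lambda_1^{n-2}\lambda_2+\cdots+\lambda_2^{n-1}).
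$$
A nonzero homogeneous multiple of $Q_0$ of weight at most $k$ is $Q_0$ times
a constant or a linear form in the $\lambda_i$. At $t=0$ it has at least
three terms, unless it is a constant multiple of $Q$, which has two. This
proves (a). It also shows that if $P_w-P_{w'}$ is nonzero and vanishes at
$z_*$, then $j=k$ and, after ordering the words suitably,
$$
P_w-P_{w'}=Q,\qquad P_w|_{t=0}=\lambda_1^m\lambda_2^{2l},\qquad
P_{w'}|_{t=0}=\lambda_2^m\lambda_1^{2l}.
$$

The coefficient of $t$ in $P_w$ is then
$$
\lambda_1^m\lambda_2^{2l}\bigl(n_{11}\lambda_1^{-2}
-n_{12}\lambda_1^{-1}\lambda_2^{-1}+n_{22}\lambda_2^{-2}\bigr),
$$
where $n_{rs}$ counts the gaps of length $1$ between letters $r$ and $s$, in
either order. Since $n\ge3$, these monomials differ from the corresponding
ones for $w'$. Comparison with $Q$ gives $n_{11}=n_{12}=0$ and $n_{22}=l$.
Thus exactly $l$ gaps have length $1$, and they share no site because $t^l$
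occurs in $Q$. So $L$ is a dimer pattern, and $w$ has the letter $2$ on the
dimers and $1$ on the monomers. In the same way, $w'$ has the opposite
letters. Then $P_w=a$ and $P_{w'}=b$. Since both words are determined, (b)
follows.

For (c), leave $z_*$ by varying only $\eps$. We remain in $R$, and $\rho_L$
remains diagonal. Let $r\ge2$ be the shortest gap that is not inside a
dimer; it is finite. By (\ref{binary}), the ratio of the two entries in
question is
$$
1+t(\eps^2t)^{r-1}\bigl(c+O(\eps)\bigr).
$$
Here $c$ is a sum over the gaps of length $r$. A gap contributes
$$
\frac1{\lambda_1^2}-\frac1{\lambda_2^2},\qquad
\frac{\lambda_1}{\lambda_2\mu_1}-\frac{\lambda_2}{\lambda_1\mu_2},
\qquad\mbox{or}\qquad
\frac{\lambda_2^2}{\mu_2^2}-\frac{\lambda_1^2}{\mu_1^2},
$$
according as it touches no, one or two dimers. These homogeneous functions
have poles of orders $0,1,2$ at $t=-\lambda_1^2$, so $c$ is not identically
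zero. The weight of its numerator is bounded independently of $m$. Hence
$c(z_*)\ne0$ for large $m$.
\end{proof}

Let $L^0$ be the free dimer pattern consisting of $m$ monomers followed by
$l$ dimers. Let $R^0\subset R$ be the set where $a=b$ is an eigenvalue of
$\rho_{L^0}$ of multiplicity exactly two. It contains $z_*$ and is the
complement of an analytic subset, so it is connected. Near a point of $R^0$,
and for $L$ close to a free dimer pattern, $\rho_L$ has exactly two
eigenvalues near $a$. The square of their difference is a holomorphic
function, which we denote by $D_L$. A \emph{simple zero} is a zero at which
$dD_L\ne0$; a small loop around it exchanges the two eigenvalues.

\begin{lem}\label{crossing}
There are finite patterns $L^\nu\to L^0$ such that every neighborhood in
$\Omega$ of a point of $R^0$ contains a simple zero of $D_{L^\nu}$ for all
large $\nu$.
\end{lem}

\begin{proof}
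We first work at binary points, where all matrices are symmetric. We use the
bilinear pairing, so that left eigenvectors are transposes of right
eigenvectors. Attach to a monomer or a dimer four matrices
$(\rho,O_-,O_+,O)$. They are its contributions to (\ref{binary}) when $J$
contains neither, only the left, only the right, or both of the neighboring
gaps. For a monomer they are $(\bs,V,V,W)$, and for a dimer they are
$$
\bigl(\bs\otimes\bs+tV\otimes V,\ \ V\otimes\bs+tW\otimes V,\ \
\bs\otimes V+tV\otimes W,\ \ V\otimes V+tW\otimes W\bigr).
$$
Let $v_1,v_2$ be eigenvectors of $\rho$ with eigenvalues $s_1,s_2$, where
$s_i=\lambda_i$ for a monomer and $s_i=\mu_i$ for a dimer.

Consider a chain of $j$ units of the same kind, with $j\le m$ or $j\le l$
respectively. By Lemma~\ref{diagonal}(b) and unique factorization, $s_1^j$
and $s_2^j$ are simple eigenvalues of $\rho^{\otimes j}$ at $z_*$. This
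remains true for nearby $\lambda,t,h$ and all $\gamma,\eps$. If the gaps
between the units are long, the matrix $\rho'$ of the chain has simple
eigenvalues $s_i'$ near $s_i^j$, with eigenvectors $v_i'$. Let $O'$ be the
contribution of the chain when the gap to its right belongs to $J$, and call
$(v_1')^TO'v_2'$ its \emph{amplitude}.

Adding a unit across a gap of weight $u$ replaces $\rho'$ and $O'$ with
$$
\rho'\otimes\rho+uO'\otimes O_-\qquad\mbox{and}\qquad
\rho'\otimes O_++uO'\otimes O.
$$
Apply first order perturbation theory~\cite{Kato} to the eigenvectors
$v_i'\otimes v_i$, and use $(v_1')^T\rho'v_2'=0$. The new amplitude is
$u\,\Phi(s_1'/s_2')$ times the old one, plus $O(u^2)$, where
\begin{equation}\label{factor}
\Phi(y)=v_1^T\Bigl(O+O_-(ys_1-\rho)^{-1}O_+
+O_+(s_2/y-\rho)^{-1}O_-\Bigr)v_2.
\end{equation}
The same holds with left and right exchanged.

We claim that at some binary point of $R^0$ with $\eps\ne0$, the amplitudes
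of single units are nonzero, and so are $\Phi(f^j)$, $1\le j<m$, for
monomers and $\Phi(g^j)$, $1\le j<l$, for dimers. All these are polynomials
in $\gamma$. For a monomer, the amplitude is $h$, and the coefficient of
$\gamma$ in $\Phi$ is $\eps h$. For a dimer, put $Y=tV\otimes V$. The
coefficient of $\eps\gamma$ in the amplitude and that of $(\eps\gamma)^2$ in
$\Phi(y)$ are
\begin{equation}\label{leading}
v_1^TYv_2\qquad\mbox{and}\qquad
v_1^T\bigl(Y+Y(y\mu_1-\rho)^{-1}Y+Y(\mu_2/y-\rho)^{-1}Y\bigr)v_2.
\end{equation}
Normalize $v_1$ and $v_2$ to have coordinate $1$ at the words $11$ and $22$.
Each power of $h$ changes one letter, so both expressions are $O(h^2)$.
Their coefficients of $h^2$ are fixed rational functions of
$\lambda_1,\lambda_2,t,y$ over $\mathbb Q$, homogeneous of weight $2$ in
$\lambda_1,\lambda_2,t$.

After we substitute $y=g^j$, these coefficients equal $t+O(t^2)$ as $t\to0$
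with $f$ generic, so they are not identically zero. Divide them by
$\lambda_2^2$ and write them in terms of $(f,g)$. Their numerators and
denominators have degree in $f$ bounded independently of $j$ and $m$. For
large $m$ they are therefore prime to $f^m-g^l$, and do not vanish at $z_*$.
Now take $h$ and $\eps$ small and nonzero, adjust $t$ to stay in $R$, and
choose $\gamma$ outside a finite set. This proves the claim.

Vary $t$ in a small disc through this point; the disc is transverse to $R$.
Build a chain of $m$ monomers from left to right, and a chain of $l$ dimers
from right to left, taking each new gap finite but long enough. By
(\ref{factor}), both amplitudes are nonzero on the disc. Let $c$ be their
product, with the eigenvectors rescaled so that $v^Tv=1$. The tensor product
of the two chains has eigenvalues $a',b'$ close to $a,b$, and $a'-b'$ has
one simple zero in the disc.

Join the chains by a long finite gap of weight $u$. On its two-dimensional
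spectral subspace, the resulting matrix has the form
$$
\begin{bmatrix}a'+O(u)&uc+O(u^2)\\ uc+O(u^2)&b'+O(u)\end{bmatrix}.
$$
Hence $D_L=(a'-b'+O(u))^2+4u^2(c^2+O(u))$, which has two distinct simple
zeros in the disc. Letting all the chosen gaps grow gives patterns
$L^\nu\to L^0$ for which the assertion holds at one point of $R^0$.

Finally, about any point of $R^0$, take a coordinate polydisc in which
$w=a-b$ is one coordinate. Since $D_{L^\nu}\to w^2$, the Weierstrass
preparation theorem writes $D_{L^\nu}$, for large $\nu$, as a unit times a
monic quadratic in $w$, whose roots tend to $0$. If its discriminant
vanishes identically, then $D_{L^\nu}$ has no simple zero in the polydisc.
Otherwise it has simple zeros over a dense subset of $\{w=0\}$. So the
assertion holds at all points of $R^0$ in the polydisc or at none. Since
$R^0$ is connected, the lemma follows.
\end{proof}

We can now prove the main result of this section.

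\begin{thm}\label{noextension}
For every neighborhood $U\subset\Theta$ of a strictly positive source, there
is a $k$ such that no entropy series of order $k$ extends holomorphically to
$U$.
\end{thm}

\begin{proof}
Take $U',R,k,z_*$ as above, and suppose that some series of order $k$ extends
to $U$, and hence to $U'$. We will continue it along two paths that differ
by a loop in $U'$, and obtain different values.

\emph{Step 1: the endpoint.} There are only finitely many matrices
$\rho_L(z_*)$. For each, surround its distinct eigenvalues by disjoint discs
that avoid $0$, and call these the \emph{final discs}. Choose a coordinate
ball $U_*$ about $z_*$, with $\eps$ and $a-b$ among the coordinates, on which
the eigenvalues of every $\rho_L$ stay in their final discs. We take it small
enough that $R\cap U_*=\{a=b\}$. Choose a diagonal point $z_{**}\in U_*$ with
$\eps=0$ and $a\ne b$.

By Lemma~\ref{diagonal}(b), the eigenvalues of $\rho_L(z_{**})$ in any one
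final disc are all equal. The only exception is the disc about $a(z_*)$ for a
dimer pattern, which contains just $a(z_{**})$ and $b(z_{**})$.

\emph{Step 2: a path in $R$.} Call $z\in R$ generic if each $\rho_L(z)$ is
invertible and has as many distinct eigenvalues as at any other point of $R$.
By Lemma~\ref{diagonal}(a) and (B), there is a path $\Gamma$ of generic
points that starts at some $z_0\in U'$ satisfying (\ref{resonance}) and ends
in $U_*$. The multiplicities of the eigenvalues are constant along $\Gamma$;
in particular, $z_0\in R^0$.

For a dimer pattern, call \emph{distinguished} the two eigenvalues along
$\Gamma$ that end in the exceptional disc. If the pattern is free, they are
equal. Otherwise they are distinct at the generic points of $R\cap U_*$, by
Lemma~\ref{diagonal}(c), and hence all along $\Gamma$.

For each pattern $L^*$, surround the distinct eigenvalues of $\rho_{L^*}$
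along $\Gamma$ by small disjoint \emph{moving discs}, which avoid $0$ and end
inside the final discs. For $L$ in a neighborhood of $L^*$, the eigenvalues
of $\rho_L$ stay in these discs along every path uniformly close to $\Gamma$.
Cover the patterns by finitely many such neighborhoods, and assign each $L$ to
the center $L^*$ of one that contains it. Let $U_0\subset U'$ be a ball about
$z_0$ on which all eigenvalues stay in the initial moving discs.

\emph{Step 3: the two paths.} Choose $z_1\in U_0\setminus Z$, and a path
$\Gamma_1$ in $U'\setminus Z$ from a real point to $z_1$. Let $\Gamma_2$
start at $z_1$, follow $\Gamma$ closely into $U_*$, and then go to $z_{**}$
inside $U_*$, within a complex line on which $\eps$ is not constant. By (B)
and its proof, we can make $\Gamma_2$ avoid $Z$ except at its endpoint.

For a free dimer pattern, $a$ and $b$ are distinct simple eigenvalues off $Z$
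and at $z_{**}$, and hence on all of $\Gamma_1\Gamma_2$. So for $L$ in a small
enough neighborhood of it, $\rho_L$ has simple eigenvalues $a_L,b_L$ that
stay as close as we wish to $a,b$ along $\Gamma_1\Gamma_2$, together with
their logarithms. By (\ref{resonance}), we may then assume that at $z_1$,
\begin{equation}\label{mismatch}
\log a_L-\log b_L=\mathop{\rm Log}a_L-\mathop{\rm Log}b_L+2\pi i.
\end{equation}
Here $\log$ is continued along $\Gamma_1$, and $\mathop{\rm Log}$ is any
branch on the initial moving disc. At $z_{**}$ we have $a_L=a$ and $b_L=b$.
Call the patterns in these small neighborhoods \emph{nearly free}.

Let $L^*$ be a free dimer pattern, and let $L$ range over its neighborhood
from Step 2. Then $D_L$ is defined on $U_0$, and by Step 2, $D_L(z_0)\ne0$
unless $L=L^*$. By compactness, there is a ball $U_1\subset U_0$ about $z_0$
in which $D_L$ can vanish only if $L$ is nearly free. By
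Lemma~\ref{crossing}, $D_L$ has a simple zero in $U_1$ for at least one finite
$L$ assigned to $L^0$. Let $\Lambda$ be a loop in $U_0\setminus Z$ that goes
from $z_1$ into $U_1$, makes a small circuit there around this zero, and
returns the same way. The two paths are $\Gamma_1\Gamma_2$ and
$\Gamma_1\Lambda\Gamma_2$.

\emph{Step 4: the difference.} Fix a finite pattern $L$, assigned to $L^*$.
The loop $\Lambda$ permutes the eigenvalues $\zeta_r$ of $\rho_L$, and
changes the logarithm attached to $\zeta_r$ by $2\pi in_r$ for some integer
$n_r$. Thus it changes $S(\rho_L)$ by
$$
-2\pi i\,\delta_L,\qquad\mbox{where}\quad\delta_L=\sum_rn_r\zeta_r.
$$
During the loop, each eigenvalue stays in its initial moving disc, which
carries a single-valued logarithm. Therefore the $n_r$ belonging to each
moving disc sum to zero, and $n_r=0$ if $\zeta_r$ returns to itself.

Now continue $\delta_L$ along $\Gamma_2$. The eigenvalues in one moving disc
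end in one final disc. Unless that disc is exceptional, they have a common
limit at $z_{**}$, so their contribution to $\delta_L$ tends to $0$. Only the
distinguished eigenvalues of dimer patterns remain. If $L^*$ is not free,
each of them is alone in its moving disc and contributes $0$. If $L^*$ is
free, they contribute $0$ unless $\Lambda$ exchanges them. In that case $D_L$
vanishes somewhere in $U_1$, so $L$ is nearly free. By (\ref{mismatch}), the
contribution is then $b_L-a_L$.

We have shown that each $\delta_L$ tends either to $0$ or to the fixed number
$(b-a)(z_{**})\ne0$. The second case occurs at least once, and only for
patterns with $k$ sites. Such patterns have $c_L=1$. By (\ref{cmi}) and
Lemma~\ref{termwise}(b), the limits of the series along the two paths differ
by a positive integer multiple of $2\pi i(b-a)(z_{**})$.

But $\Gamma_1$ and $\Lambda$ lie in $U'$, where the series is assumed to be
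holomorphic. By Lemma~\ref{termwise}(a), the two continuations have the same
germ at $z_1$, and so the same limit at $z_{**}$. This is a contradiction.
\end{proof}

\begin{rem}\label{earlier}
The theorem of~\cite{HM} has been extended to classical models with
continuous outputs or states~\cite{HM2,TD}. The closest work we know of in
the quantum case, and the origins of the ideas used above, are as follows.
\begin{itemize}
\item Chen, Kato and Brand\~ao~\cite{CKB} proved exponential decay of
conditional mutual information for strictly positive sources, at real
parameters. We use this in Lemma~\ref{decay}.
\item Bluhm, Capel and P\'erez-Hern\'andez~\cite{BCP} obtained convergent
high temperature expansions for logarithms of marginals of Gibbs states,
under a commutativity hypothesis. Kato and Kuwahara~\cite{KK} related the
general case to divergence of the Baker--Campbell--Hausdorff series, and
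conjectured that the cluster expansion of conditional mutual information does
not converge absolutely. These works concern expansions about a product
state, whereas Theorem~\ref{noextension} applies near every strictly positive
source.
\item That collisions of eigenvalues with different logarithms obstruct the
continuation of a matrix logarithm is known from the Magnus expansion; see
Casas~\cite{Casas}.
\item That singularities of rare finite clusters can accumulate on the real
axis is the idea of Griffiths~\cite{Griffiths}. There it reflects a phase
transition of the undiluted system. Here it comes from noncommutativity.
\end{itemize}
\end{rem}

\section{Domain of Analyticity of Entropy Rate with Erasures}

\subsection{Background and Main Theorem}\label{background}

For classical processes, Han and Marcus proved the following.

\begin{thm}[\cite{HM}]\label{classical}
If the transition probabilities of a finite Markov chain are strictly positive
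and depend analytically on real parameters, then so does the entropy rate of
any fixed function of the chain.
\end{thm}

The memoryless \emph{erasure channel} delivers each output with probability
$p$, and otherwise replaces it with a flag orthogonal to $\C^d$. It acts on
each site by $\rho\mapsto p\rho\oplus(1-p)\tr\rho$. For $\theta\in\mathcal S$,
let $H(p,\theta)$ be the limit, as $n\to\infty$, of $1/n$ times the entropy of
$n$ consecutive outputs of this channel. Recall that a set is \emph{polar} if
it has logarithmic capacity zero. Polar sets have Hausdorff dimension zero,
and a countable union of compact polar sets is polar~\cite{Ransford}.

\begin{thm}\label{main}
Let $B,d\ge2$, and let $\mathcal S$ be the set of strictly positive sources
with classical memory, or the set of those with quantum memory.
\begin{itemize}
\item[(a)] For each $\theta\in\mathcal S$, the function $H(\cdot,\theta)$ is
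real analytic on $(0,1)$.
\item[(b)] For each $p\in[0,1]$ outside a polar set, the function
$H(p,\cdot)$ is real analytic at no point of $\mathcal S$.
\item[(c)] The function $H$ is real analytic at no point of
$(0,1)\times\mathcal S$.
\end{itemize}
\end{thm}

\begin{proof}
Let $H_2$ be the binary entropy function. Different sets of erasures give
orthogonal states. So the entropy of $n$ outputs is $nH_2(p)$ plus the expected
entropy of the delivered ones. If these are $A_1,\dots,A_r$, the chain rule
gives
$$
S(A_1^r)=rS(\bs)-\sum_{i<j}I(A_i:A_j\mid A_{i+1}^{j-1}).
$$
A finite pattern $L$ with $j$ sites occurs as a run of successive delivered
outputs with frequency $p^j(1-p)^{|L|-j+1}$. Hence
\begin{equation}\label{expansion}
H(p,\theta)=H_2(p)+pS(\bs)-F(p,\theta),
\end{equation}
where
$$
F(p,\theta)=\sum_{j\ge2}\ \sum_{L\ {\rm with}\ j\ {\rm sites}}
p^j(1-p)^{|L|-j+1}I_L.
$$
Let $\theta$ range over a closed cube in $\mathcal S$. By Lemma~\ref{decay},
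the absolute values of the terms with $|L|=n$ sum to at most
$2|p|^2(|p|+|1-p|)^{n-1}\kappa^n\log d$. So $F$ is bounded, continuous, and
holomorphic in $p$, on an ellipse containing $[0,1]$. This proves (a). For
$k\ge2$, the coefficient of $p^k$ in $F$ at $p=0$ is
$$
F_k=\sum_{j=2}^k\ \sum_{L\ {\rm with}\ j\ {\rm sites}}
(-1)^{k-j}\binom{|L|-j+1}{k-j}I_L,
$$
which is an entropy series of order $k$.

For (b), we use the argument behind Bernstein's theorem on separate
analyticity; see~\cite{Siciak}. On a cube in $\mathcal S$, expand
$F(p,\cdot)$ in products of Chebyshev polynomials. The coefficients $F_\nu(p)$,
indexed by multi-indices $\nu$, are holomorphic and uniformly bounded on the
ellipse. For an integer $n\ge2$, consider the compact set
$$
E=\{p\in[0,1]:\ |F_\nu(p)|\le n(1-1/n)^{|\nu|}\mbox{ for all }\nu\}.
$$
If $H(p,\cdot)$ is analytic at some point, then so is $F(p,\cdot)$. In that
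case $p\in E$ for some $n$ and some cube with rational vertices. There are
countably many such sets $E$, so it suffices to show that each is polar.

Suppose that one is not. By (A), $F_\nu(p)=O(\kappa_1^{|\nu|})$ on a disc about
$p=0$, with $\kappa_1<1$. By Cauchy's estimates, the Chebyshev coefficients of
each entropy series $F_k$ are $O(\kappa_1^{|\nu|})$, with the same $\kappa_1$
for all $k$. So all these series extend holomorphically to one complex
neighborhood of the cube. For quantum memory, restrict them to the sources
with the same stationary state as the center of the cube. In either case we
contradict Theorem~\ref{noextension}. This proves (b).

Finally, if $H$ were analytic at $(p_0,\theta_0)$, then $H(p,\cdot)$ would be
analytic at $\theta_0$ for all $p$ in an interval. An interval is not polar,
so (c) follows.
\end{proof}

\begin{rem}
For classical memory, the Holevo information rate between the Markov chain and
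the channel output is $H(p,\theta)-H_2(p)-p\sum_x\pi_xS(\sigma_x)$. The
subtracted terms are analytic on $(0,1)\times\mathcal S$, and analytic in
$\theta$ for every $p$. So Theorem~\ref{main} holds for this rate as well.
\end{rem}

\subsection{Example: a Binary Chain with Qubit Outputs}\label{example}

Let $\Delta$ be a strictly positive $2\times2$ stochastic matrix, and let
$$
\sigma_1=\begin{bmatrix}1-q_1&\eta_1\\ \bar\eta_1&q_1\end{bmatrix},\qquad
\sigma_2=\begin{bmatrix}q_2&\eta_2\\ \bar\eta_2&1-q_2\end{bmatrix},\qquad
|\eta_x|^2<q_x(1-q_x).
$$
For $\eta_1=\eta_2=0$ and $q_1=q_2$, this is the Markov chain in binary
symmetric noise studied in~\cite{HMP}. Follow it by an erasure channel with
$0<p<1$. On the set $\eta_1=\eta_2=0$, the entropy rate is analytic by
Theorem~\ref{classical}. By the same theorem, if each output is subjected to a
fixed measurement with finitely many outcomes, the entropy rate of the outcomes
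is analytic in all the parameters. But for $p$ outside a polar set, the von
Neumann entropy rate has no convergent power series representation in the eight
real parameters of the source at any point, including the classical points.

The example can be put in exactly the form of Theorem~\ref{classical}, in which
only the transition matrix varies. Let $\psi_1,\dots,\psi_4$ be pure qubit
states forming a regular tetrahedron on the Bloch sphere, and let $\psi_5$ be
the erasure flag. Each state $\sigma$ in the interior of the tetrahedron is
uniquely $\sum_{j\le4}w_j(\sigma)\psi_j$, where the $w_j$ are positive and
affine in $\sigma$. Define a Markov chain on the ten pairs $(x,j)$ by
$$
\Delta'\bigl((x,i),(y,j)\bigr)=
\begin{cases}
p\,\Delta(x,y)\,w_j(\sigma_y),& j\le4,\\
(1-p)\,\Delta(x,y),& j=5,
\end{cases}
$$
and let it emit the fixed pure state $\psi_j$ at $(x,j)$. The matrix $\Delta'$
is strictly positive and polynomial in the parameters, and the entropy rate of
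the output is $H(p,\theta)$. If the five states were orthogonal, this rate
would be analytic at every parameter value. By Theorem~\ref{main}(c), it is
analytic at none.

\end{document}
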